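# Batched Adversarial Learning: Bandits and MDPs on a Random Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandits and reinforcement learning when the $T$ rounds must be played in at most $B$ batches, with feedback released only at the end of a batch. For a fixed schedule, the price of batching is known to be of order $T/\sqrt B$. For general schedules it was only known to lie between $T/B$ and $T/\sqrt B$. We close this gap. Against an oblivious adversary, the minimax regret with $K$ arms is $\Theta(\min\{T,\sqrt{KT}+T\ln K/B\})$, and it is attained with batch sizes drawn at random before play. The same dependence on $B$ holds for contextual and linear bandits. For episodic MDPs with unknown transitions, adversarial losses and bandit feedback, we give an efficient algorithm with regret $O(H^3(\sqrt{SAT\ln A}+T\ln A/B))$, which is optimal up to factors of $H$ and $\sqrt{\ln A}$. In particular, adversarial reinforcement learning with switching costs admits $\sqrt T$ regret with randomized Markov policies, in contrast to the $T^{2/3}$ rate for deterministic ones.

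## 1 Introduction

We consider adversarial bandit problems in which the learner seldom gets to look at its data. In the standard $K$-armed problem, an adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the learner picks an arm $a_t$ and observes $\ell_t(a_t)$. Its performance is measured by the regret

$$
\mathbb E\sum_{t=1}^T\ell_t(a_t)-\min_{a\in[K]}\sum_{t=1}^T\ell_t(a).
$$

The usual algorithms revise their strategy after every observation, which is often impractical. Clinical trials are run in stages. A recommendation policy is validated, deployed, and then left to collect data until the next release. These applications motivate the *batched* model, in which the rounds are split into at most $B$ intervals and the learner receives the feedback of an interval only when it ends. Under stochastic losses, $O(\log\log T)$ batches suffice for nearly minimax regret (Perchet et al., 2016; Gao et al., 2019).

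Under adversarial losses, the natural approach is to use batches of equal length and to treat the feedback as delayed by $T/B$ rounds. This gives regret $\widetilde O(\sqrt{KT}+T/\sqrt B)$. Esfandiari et al. (2021), who introduced the adversarial problem, showed that this rate is optimal when the batch sizes are predetermined, and hence known to the adversary. For general schedules their lower bound is only $\Omega(T/B)$. To our knowledge this gap has remained open. It is the difference between needing about $T$ batches and about $\sqrt T$ batches for $\sqrt T$ regret.

The question also arises in reinforcement learning, where policy changes are a standard measure of cost. With adversarial losses, the known bounds again scale as $T/\sqrt B$, or as $T^{2/3}$ when each change has unit cost (Jin et al., 2022; Shi et al., 2023). We show that in all these settings the correct dependence is $T/B$.

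### 1.1 Our contributions

- *Multi-armed bandits.* We give an efficient algorithm with regret $O(\sqrt{KT}+T\ln K/B)$ (Theorem 1). It draws its schedule before play and uses a single distribution over arms in each batch.

- *Contextual and linear bandits.* Against $N$ reference policies we obtain regret $O(\sqrt{dT\ln N}+T\ln N/B)$, where $d$ is the number of actions or the dimension, respectively (Theorem 2).

- *Reinforcement learning.* For episodic MDPs with horizon $H$, $S$ states per layer, $A$ actions and unknown transitions, we obtain regret $O(H^3(\sqrt{SAT\ln A}+T\ln A/B))$ (Theorem 3). The price of batching does not depend on the number of states. With a constant cost per policy change, regret plus total cost grows as $\sqrt T$ (Appendix B).

- *Lower bounds.* The terms involving $B$ cannot be improved, apart from the power of $H$. This holds even for learners that see all losses immediately and choose when to revise their plan (Theorem 4). For multi-armed bandits, our bounds determine the minimax regret up to a universal constant (Theorem 5).

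**Table 1.** The term of the regret that depends on $B$, up to constants.

| Setting | Previous upper bound | Our upper bound | Lower bound |
|---|---|---|---|
| $K$ arms | $T\sqrt{\ln K/B}$ (Esfandiari et al., 2021) | $T\ln K/B$ | $T\ln K/B$ |
| Contextual | $T\sqrt{\ln N/B}$ (Levy et al., 2025)† | $T\ln N/B$ | $T\ln N/B$ |
| Linear, $N=2^{\Theta(d)}$ | $\widetilde O(T\sqrt{d/B})$ (Ito et al., 2020)† | $Td/B$ | $Td/B$ |
| Episodic MDP | $\widetilde O(\mathrm{poly}(H,S,A)\,T/\sqrt B)$ (Jin et al., 2022)† | $H^3T\ln A/B$ | $HT\ln A/B$ |

† Obtained from a bound for delayed feedback.

Our guarantees hold in expectation against an oblivious adversary. We do not obtain high-probability bounds or the optimal power of $H$.

### 1.2 Key ideas and techniques

Divide time into blocks of length $L$, and run exponential weights with rate $\eta$ on the block averages $\bar\ell$ of the losses. The regret has two parts: a term $L\ln K/\eta$, and a term of order $\eta L\operatorname{Var}_{a\sim p}\bar\ell(a)$ for each block, where $p$ is the current distribution. Balancing them gives $T/\sqrt B$.

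We cancel the second part with one extra batch per block. The block is cut at a uniformly random round. The arm played in that round then receives extra weight for the rest of the block, in proportion to how well it did. If the cut falls at round $s$, the expected saving in a later round $t$ is proportional to $\operatorname{Cov}_p(\ell_s,\ell_t)$. The adversary can make the saving negative for any particular cut. Averaged over the cut, however, it is proportional to

$$
2\sum_{s<t}\operatorname{Cov}_p(\ell_s,\ell_t)=L^2\operatorname{Var}_p(\bar\ell)-\sum_t\operatorname{Var}_p(\ell_t).
$$

The learner therefore earns back the variance of the block, whatever the order of the losses. This allows a *constant* learning rate, as with mixable losses (Vovk, 1998).

MDPs present two further difficulties. First, one episode visits only a few states, so imitating it recovers too little variance. We instead let each state imitate its own most recent visit. A state visited with probability $q$ then acts on information that is about $1/q$ episodes old. Since the state has weight $q$ in the loss, this costs only a constant per state and block.

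Second, the transitions are unknown. We update the policy by soft Bellman backups on the empirical averages of the last block, assigning value zero to unvisited pairs. These estimates are optimistic in expectation, so we need neither confidence sets nor importance weights. The cost of the update is a sum of local variances under the learner's own state distribution, which is the quantity the cut recovers.

### 1.3 Additional related work

**Limited switching.** With full information in every round, $B$ switches suffice for regret $O(\sqrt T+T/B)$, ignoring other parameters. This holds for experts (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018) and for convex losses (Anava et al., 2015; Sherman and Koren, 2021). An adversary that reacts to the learner forces $T/\sqrt B$ (Chen et al., 2020), so obliviousness is needed for our results.

**Switching under bandit feedback.** Limiting the changes of *arm* forces regret of order $T/\sqrt B$, up to logarithms (Dekel et al., 2014; Altschuler and Talwar, 2018). Batching does not limit changes of arm. Bubeck et al. (2020) run a low-switching strategy on bandit feedback in a two-player problem where feedback is immediate. Like them, we discard some observations in order to decouple the loss estimates from the rest of the strategy.

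**Reinforcement learning.** Few switches or batches suffice in stochastic MDPs (Bai et al., 2019; Qiao et al., 2022; Zhang et al., 2022). For adversarial losses and switching costs, Shi et al. (2023) establish the rate $\widetilde\Theta(T^{2/3})$ when each episode runs a deterministic policy. Without batching, Jin et al. (2020) obtain $\widetilde O(H^2S\sqrt{AT})$ under bandit feedback, and Tiapkin et al. (2025) obtain $\widetilde O(\mathrm{poly}(H)\sqrt{SAT})$ under full information. Schlisselberg et al. (2026) and Levy et al. (2026) give further improvements for adversarial MDPs. We claim no priority for the unconstrained case $B=T$.

**Techniques.** The update at the cut is the reinforcement rule of Cross (1973), whose mean is the replicator dynamic (Börgers and Sarin, 1997). Evaluating an increment at a random time resembles the randomized midpoint method (Shen and Lee, 2019). The regularizer in Section 3.1 is due to Zimmert and Seldin (2020). The estimators in Section 3.2 are those of Auer et al. (2002) and Bubeck et al. (2012). Per-state exponential weights go back to Even-Dar et al. (2009), and soft backups appear in Azar et al. (2012) and Kozuno et al. (2021).

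## 2 Preliminaries

### 2.1 Problem setup

The adversary knows the learner's algorithm but not its random bits, and fixes all losses and contexts before play. In round $t$ the learner executes a possibly randomized policy $\pi_t$, whose expected loss we denote by $\ell_t(\pi_t)$. The regret against a reference class $\Pi$ is

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\ell_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi).
$$

We prove our upper bounds in a restrictive model and our lower bounds in a permissive one.

- A *$B$-batched* learner draws, before play, a partition of $[T]$ into at most $B$ intervals. In each interval it executes one randomized policy, independently in every round. It receives the observations when the interval ends.
- A *$B$-revising* learner receives feedback after every round. It follows a plan that assigns a policy to each remaining round, and may replace the plan at any time. On every loss sequence it uses at most $B$ plans in expectation.

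The model with adaptively chosen batch sizes lies between these two, as does the model with a budget on policy changes. We assume $2\le B\le T$ and $K,N,A\ge2$.

### 2.2 Basic definitions and tools

Our algorithms use $n=\lceil T/L\rceil$ *blocks* of length $L$, each consisting of at most two batches. In the analysis we pad the last block with zero losses, which leaves the regret unchanged. The budget is respected whenever

$$
L\ge L_B:=\big\lceil T/\lfloor B/2\rfloor\big\rceil,
$$

and we have $L_B\le\min\{T,4T/B\}$.

When discussing a single block, we number its rounds $1,\dots,L$, write $\bar\ell=\frac1L\sum_{t=1}^L\ell_t$, and condition on all earlier blocks. For a distribution $p$ and functions $f,g$, we write $f(p)$, $\operatorname{Var}_p(f)$ and $\operatorname{Cov}_p(f,g)$ for the mean, variance and covariance under $p$. The point mass at $a$ is $\delta_a$.

Since $e^z\le1+z+z^2$ for $z\le1$, every bounded random variable $Z\le1$ satisfies

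$$
\ln\mathbb Ee^Z\le\mathbb EZ+\mathbb EZ^2. \tag{1}
$$

We also use the standard bound for Follow-the-Regularized-Leader.

**Lemma 1** (Lattimore and Szepesvári, 2020, Theorem 28.5). *Let $F$ be convex on $\mathbb R_{\ge0}^K$ and differentiable on its interior, with Bregman divergence $D_F$. Let $y_1,\dots,y_n\in\mathbb R^K$. Suppose that each $p_b$ minimizes $F(p)+\sum_{j<b}\langle p,y_j\rangle$ over the simplex and has positive entries. Then for every $u$ in the simplex,*

$$
\sum_{b=1}^n\langle p_b-u,y_b\rangle\le F(u)-F(p_1)+\sum_{b=1}^n\Big(\langle p_b-p_{b+1},y_b\rangle-D_F(p_{b+1},p_b)\Big).
$$

### 2.3 Cutting a block at random

Let $p$ be a distribution over a finite set of options, which may be arms or policies. Playing option $a$ in round $t$ reveals a loss in $[0,1]$ with mean $\ell_t(a)$.

**Algorithm 1: CutBlock$(p)$**

1. Draw $\tau$ uniformly from $[L]$, and draw independent fair coins $\xi_1,\dots,\xi_L\in\{0,1\}$.
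2. *First batch.* In each round $t\le\tau$, play $a_t\sim p$.
3. Let $Y$ be the loss observed in round $\tau$, and set $p^+=Yp+(1-Y)\delta_{a_\tau}$.
4. *Second batch.* In each round $t>\tau$, play $a_t\sim p$ if $\xi_t=1$, and $a_t\sim p^+$ otherwise.
5. Return the observations of the rounds with $\xi_t=1$.

The second batch executes the fixed distribution $(p+p^+)/2$, and the cuts of all blocks can be drawn before play. The cut does not affect the returned data. Each round is returned independently with probability $1/2$, and a returned round uses an independent draw from $p$.

**Lemma 2.** *The expected total loss of CutBlock$(p)$ is at most*

$$
L\Big(\bar\ell(p)-\frac14\operatorname{Var}_p(\bar\ell)\Big)+\frac1{16}.
$$

*Proof.* We have $p^+-p=(1-Y)(\delta_{a_\tau}-p)$. Hence, for $t>s$,

$$
\mathbb E\big[\ell_t(p^+)-\ell_t(p)\mid\tau=s\big]=\mathbb E_{a\sim p}\big[(1-\ell_s(a))(\ell_t(a)-\ell_t(p))\big]=-\operatorname{Cov}_p(\ell_s,\ell_t).
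$$

A round after the cut uses $p^+$ with probability $1/2$. The expected total loss is therefore

$$
L\bar\ell(p)-\frac1{2L}\sum_{s<t}\operatorname{Cov}_p(\ell_s,\ell_t)
=L\bar\ell(p)-\frac L4\operatorname{Var}_p(\bar\ell)+\frac1{4L}\sum_{t=1}^L\operatorname{Var}_p(\ell_t).
$$

Each variance in the last sum is at most $1/4$. ∎

## 3 Batched Adversarial Bandits

In this section we run CutBlock$(p_b)$ in block $b$, and compute $p_{b+1}$ from the returned data.

### 3.1 The multi-armed case

Estimate the average loss of block $b$ by

$$
\hat\ell_b(i)=\frac2L\sum_{t=1}^L\frac{\xi_t\,\mathbf 1\{a_t=i\}\,\ell_t(i)}{p_b(i)}.
$$

Let $p_b$ minimize $F(p)+\sum_{j<b}\langle p,\hat\ell_j\rangle$ over the simplex, where

$$
F(p)=\sum_{i=1}^Kf(p(i)),\qquad f(y)=6y\ln y-4\lambda\sqrt y,\qquad\lambda=\sqrt{n/L}.
$$

The minimizer has positive entries because $f'(0+)=-\infty$.

**Theorem 1.** *This algorithm satisfies*

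$$
\mathcal R_T\le6L\ln K+7\sqrt{KnL}+n/16.
$$

*In particular, with $L=\max\{L_B,\lceil\sqrt T\rceil\}$ it is $B$-batched and*

$$
\mathcal R_T\le23\sqrt{KT}+24\,T\ln K/B.
$$

*Proof.* The estimate $\hat\ell_b(i)$ is a sum of independent nonnegative terms. Given the earlier blocks,

$$
\mathbb E\hat\ell_b(i)=\bar\ell_b(i),\qquad\operatorname{Var}\hat\ell_b(i)\le\frac2{Lp_b(i)}. \tag{2}
$$

The next lemma, proved below, bounds the stability term.

**Lemma 3.** *Given the earlier blocks,*

$$
\mathbb E\big[\langle p_b-p_{b+1},\hat\ell_b\rangle-D_F(p_{b+1},p_b)\big]\le\frac14\operatorname{Var}_{p_b}(\bar\ell_b)+\frac{3\sqrt K}{\lambda L}.
$$

Let $a^*$ be the best arm. On the simplex, $-6\ln K-4\lambda\sqrt K\le F\le0$. Lemmas 1 and 3 therefore give

$$
\mathbb E\sum_{b=1}^n\Big(\bar\ell_b(p_b)-\frac14\operatorname{Var}_{p_b}(\bar\ell_b)-\bar\ell_b(a^*)\Big)\le6\ln K+4\lambda\sqrt K+\frac{3n\sqrt K}{\lambda L}.
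$$

Multiplying by $L$ and applying Lemma 2 proves the first claim. For the stated choice of $L$ we have $L\le4T/B+2\sqrt T$, $nL\le2T$ and $n\le2\sqrt T$. Together with $\ln K\le\sqrt K$, these give the second claim. ∎

*Proof of Lemma 3.* Put $z_i=\hat\ell_b(i)-\bar\ell_b(p_b)$, so that $z_i\ge-1$. Both $p_b$ and $p_{b+1}$ sum to one, so the expression inside the expectation equals $\sum_i\phi_i(p_{b+1}(i))$, where

$$
\phi_i(y)=(p_b(i)-y)z_i-D_f(y,p_b(i)).
$$

Fix $i$ and write $x=p_b(i)$. The function $\phi_i$ is concave, and

$$
\phi_i'(2x)=-z_i-f'(2x)+f'(x)\le1-6\ln2<0.
$$

Its maximum is thus attained in $[0,2x]$. On this interval, $f''(y)=6/y+\lambda y^{-3/2}$ is at least $f''(x)/3$. Consequently,

$$
\max_{y\ge0}\phi_i(y)\le\frac{3z_i^2}{2f''(x)}\le\frac32z_i^2\min\Big\{\frac x6,\frac{x^{3/2}}\lambda\Big\}.
$$

By (2), $\mathbb Ez_i^2\le(\bar\ell_b(i)-\bar\ell_b(p_b))^2+2/(Lx)$. We use the first entry of the minimum for the first summand and the second entry for the second. This gives

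$$
\mathbb E\max_{y\ge0}\phi_i(y)\le\frac x4\big(\bar\ell_b(i)-\bar\ell_b(p_b)\big)^2+\frac{3\sqrt x}{\lambda L}.
$$

Sum over $i$ and use $\sum_i\sqrt{p_b(i)}\le\sqrt K$. ∎

### 3.2 The contextual and linear cases

Let $\Pi$ consist of $N$ policies, and let losses lie in $[0,1]$. We treat both cases through the following condition, with a parameter $d\ge1$.

**Assumption 1.** There is a possibly randomized policy $\pi_0$ with the following property. Let $w$ be a distribution on $\Pi$ and let $\gamma\in(0,1/2]$. By playing $(1-\gamma)w+\gamma\delta_{\pi_0}$ in round $t$, the learner can form unbiased estimates $\tilde\ell_t(\pi)$ of $\ell_t(\pi)$, for all $\pi\in\Pi$, such that

$$
|\tilde\ell_t(\pi)|\le d/\gamma,\qquad\mathbb E\tilde\ell_t(\pi)^2\le d/\gamma,\qquad\sum_\pi w(\pi)\,\mathbb E\tilde\ell_t(\pi)^2\le2d.
$$

In *contextual bandits* with $K$ actions, the assumption holds with $d=K$. Let $\pi_0$ play uniformly, and let $\rho(a)\ge\gamma/K$ be the resulting probability of action $a$ in context $c_t$. Take $\tilde\ell_t(\pi)=\mathbf 1\{\pi(c_t)=a_t\}\ell_t(a_t)/\rho(a_t)$. Its second moment is at most $1/\rho(\pi(c_t))$, whose $w$-average is at most $K/(1-\gamma)$.

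In *linear bandits*, $\Pi$ spans $\mathbb R^d$ and $\ell_t(a)=\langle a,\theta_t\rangle$. By Kiefer and Wolfowitz (1960), there is a distribution $\pi_0$ on $\Pi$ whose second-moment matrix $M_0$ satisfies $a^\top M_0^{-1}a\le d$ for all $a\in\Pi$. Let $M\succeq\gamma M_0$ be the second-moment matrix of the played action, and take $\tilde\ell_t(a)=a^\top M^{-1}a_t\,\ell_t(a_t)$. Its magnitude is at most $d/\gamma$ by Cauchy–Schwarz. Its second moment is at most $a^\top M^{-1}a$, which is at most $d/\gamma$ and has $w$-average at most $d/(1-\gamma)$.

The algorithm takes $L\ge4d$, $\gamma=2d/L$ and $\eta=1/16$, and starts from the uniform distribution $w_1$. In block $b$ it runs CutBlock with $p_b=(1-\gamma)w_b+\gamma\delta_{\pi_0}$, and then sets

$$
\hat\ell_b(\pi)=\frac2L\sum_{t:\,\xi_t=1}\tilde\ell_t(\pi),\qquad w_{b+1}(\pi)\propto w_b(\pi)e^{-\eta\hat\ell_b(\pi)}.
$$

**Theorem 2.** *Under Assumption 1, this algorithm satisfies $\mathcal R_T\le16L\ln N+3nd$. In particular, with $L=\lceil\max\{L_B,4d,\sqrt{dT/\ln N}\}\rceil$ it is $B$-batched and*

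$$
\mathcal R_T=O\big(\sqrt{dT\ln N}+T\ln N/B\big).
$$

*Proof.* Fix a block and drop its index. We can write $\hat\ell(\pi)=\sum_tZ_t(\pi)$, where the terms are independent across rounds, have means $\ell_t(\pi)/L$, and satisfy $|Z_t(\pi)|\le1$. Put $v(\pi)=\sum_t\mathbb EZ_t(\pi)^2$. Assumption 1 gives $v(\pi)\le1$ and $v(w)\le4d/L$. By (1) and independence,

$$
\mathbb Ee^{-\eta\hat\ell(\pi)}\le\exp\big(-\eta\bar\ell(w)+z(\pi)\big),\qquad z(\pi):=\eta\big(\bar\ell(w)-\bar\ell(\pi)\big)+\eta^2v(\pi).
$$

We have $z\le1$, and the mean of $z$ under $w$ is $\eta^2v(w)$. Its second moment under $w$ is at most $2\eta^2\operatorname{Var}_w(\bar\ell)+2\eta^4v(w)$. Jensen's inequality and a second application of (1) give

$$
\mathbb E\ln\sum_\pi w(\pi)e^{-\eta\hat\ell(\pi)}\le-\eta\bar\ell(w)+2\eta^2\Big(\operatorname{Var}_w(\bar\ell)+\frac{4d}L\Big).
$$

Let $\pi^*$ be the best policy. The left-hand side equals $-\eta\bar\ell(\pi^*)-\mathbb E\ln\big(w_{b+1}(\pi^*)/w_b(\pi^*)\big)$. Substituting $\eta=1/16$ and rearranging,

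$$
\bar\ell(w)-\frac18\operatorname{Var}_w(\bar\ell)-\bar\ell(\pi^*)\le16\,\mathbb E\ln\frac{w_{b+1}(\pi^*)}{w_b(\pi^*)}+\frac d{2L}.
$$

Moreover, $\bar\ell(p)\le\bar\ell(w)+\gamma$, and $p\ge w/2$ implies $\operatorname{Var}_p(\bar\ell)\ge\frac12\operatorname{Var}_w(\bar\ell)$. By Lemma 2, the regret of the block is at most

$$
16L\,\mathbb E\ln\frac{w_{b+1}(\pi^*)}{w_b(\pi^*)}+\frac d2+2d+\frac1{16}.
$$

The logarithms telescope to at most $\ln N$, which proves the first claim. The second is trivial if $T<d\ln N$. Otherwise it follows by substitution, using $n\le T/L+1$. ∎

## 4 Batched Adversarial Reinforcement Learning

Consider an MDP with disjoint layers $\mathcal X_1,\dots,\mathcal X_H$ of at most $S$ states each, followed by a terminal state. There are $A$ actions. An episode starts from an unknown distribution $\mu$ on $\mathcal X_1$ and moves from layer to layer according to a fixed unknown kernel $P$. Round $t$ is one episode, with losses $\ell_t(x,a)\in[0,1]$. The feedback is the trajectory $(x_{t,h},a_{t,h})_{h\le H}$ and the losses along it. The reference class consists of all Markov policies, and $\ell_t(\pi)\in[0,H]$ is the expected loss of an episode.

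Let $q^\pi(x)$ and $q^\pi(x,a)$ denote visit probabilities under $\pi$. All functions on states vanish at the terminal state, and we write $PU(x,a)=\sum_{x'}P(x'\mid x,a)U(x')$. Telescoping along a trajectory gives, for every loss $\ell$ and function $U$,

$$
\ell(\pi)-U(\mu)=\sum_{x,a}q^\pi(x,a)\big(\ell(x,a)+PU(x,a)-U(x)\big). \tag{3}
$$

**Algorithm 2: Soft backups with a random cut**

Set $\eta=1/(9H^2)$ and let $\pi_1$ be the uniform policy. In block $b$, write $\pi=\pi_b$ and proceed as follows.

1. Independently draw a uniform cut $\tau\in[L]$, a uniform layer $g\in[H]$, and labels $\xi_1,\dots,\xi_L$. A label equals $0$ with probability $1/2$, and equals each $h\in[H]$ with probability $1/(2H)$.

2. *First batch.* Run $\pi$ in episodes $t\le\tau$.

3. For each $x\in\mathcal X_g$ visited in the first batch, take the last episode of that batch that visited $x$. Let $a_x$ be its action at $x$, and let $G_x$ be its total loss in layers $g,\dots,H$. Set
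$$\pi^+(\cdot\mid x)=\frac{G_x}H\,\pi(\cdot\mid x)+\Big(1-\frac{G_x}H\Big)\delta_{a_x}.$$
At all other states, set $\pi^+=\pi$.

4. *Second batch.* In episodes $t>\tau$, run $\pi^+$ if $\xi_t=0$, and $\pi$ otherwise.

5. For $h=H,\dots,1$ and $x\in\mathcal X_h$, let $\hat Q(x,a)$ be the average of $\ell_t(x,a)+\hat V(x_{t,h+1})$ over the episodes of this block that have label $h$ and visit $(x,a)$. If there are none, set $\hat Q(x,a)=0$. Then set
$$\hat V(x)=-\frac1\eta\ln\sum_a\pi(a\mid x)e^{-\eta\hat Q(x,a)},\qquad\pi_{b+1}(a\mid x)=\pi(a\mid x)\,e^{-\eta(\hat Q(x,a)-\hat V(x))}.$$

The policies $\pi$ and $\pi^+$ differ in only one layer, so the second batch executes the single Markov policy $(\pi+\pi^+)/2$. The updates take $O(HL+HSA)$ arithmetic operations per block.

**Theorem 3.** *Algorithm 2 satisfies*

$$
\mathcal R_T\le H^3\big(9L\ln A+5nSA\big).
$$

*In particular, with $L=\max\{L_B,\lceil\sqrt{SAT/\ln A}\rceil\}$ it is $B$-batched and*

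$$
\mathcal R_T=O\Big(H^3\sqrt{SAT\ln A}+\frac{H^3T\ln A}B\Big).
$$

*Proof.* Fix a block, and write $\pi=\pi_b$ and $q=q^\pi$. Let $Q_t,V_t$ be the value functions of $\pi$ for the loss $\ell_t$. Their averages $Q,V$ over the block are the value functions for $\bar\ell$. Write $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ for moments over $a\sim\pi(\cdot\mid x)$, and define

$$
W=\sum_xq(x)\operatorname{Var}_x(Q),\qquad\Delta(x)=\sum_a\pi(a\mid x)\hat Q(x,a)-\hat V(x),\qquad\Gamma=\sum_xq(x)\,\mathbb E\Delta(x).
$$

We use two lemmas, proved below. The first says that the cut saves a multiple of $W$. The second says that the update costs at most the same multiple, plus a sampling error.

**Lemma 4.** *The expected total loss in the block is at most*

$$
L\Big(\bar\ell(\pi)-\frac W{4H^2}\Big)+\frac{HS}8.
$$

**Lemma 5.** *Let $\beta(x,a)=\mathbb E[\bar\ell(x,a)+P\hat V(x,a)-\hat Q(x,a)]$. Then*

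$$
\beta(x,a)\ge0,\qquad q(x,a)\beta(x,a)\le\frac{2H^2}L,\qquad\Gamma\le\frac W{4H^2}+\frac{eH^3SA}L.
$$

Apply (3) with $\ell=\bar\ell$ and $U=\hat V$, and take expectations. For the policy $\pi$ we get

$$
\bar\ell(\pi)-\mathbb E\hat V(\mu)=\sum_{x,a}q(x,a)\beta(x,a)+\Gamma\le\frac W{4H^2}+\frac{(2+e)H^3SA}L.
$$

The best policy $\pi^*$ does not depend on the learner's randomness. Since $\beta\ge0$, the same identity for $\pi^*$ gives

$$
\bar\ell(\pi^*)-\mathbb E\hat V(\mu)\ge\sum_{x,a}q^{\pi^*}(x,a)\,\mathbb E\big[\hat Q(x,a)-\hat V(x)\big]
=-\frac1\eta\sum_{x,a}q^{\pi^*}(x,a)\,\mathbb E\ln\frac{\pi_{b+1}(a\mid x)}{\pi_b(a\mid x)}.
$$

Subtract the second inequality from the first and apply Lemma 4. The terms in $W$ cancel. As $2+e+1/8<5$, the regret of the block is at most

$$
\frac L\eta\sum_{x,a}q^{\pi^*}(x,a)\,\mathbb E\ln\frac{\pi_{b+1}(a\mid x)}{\pi_b(a\mid x)}+5H^3SA.
$$

Over the blocks, each logarithm telescopes to at most $\ln A$, and $\sum_{x,a}q^{\pi^*}(x,a)=H$. This proves the first claim. The second is trivial if $T<SA$, and otherwise follows by substitution. ∎

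*Proof of Lemma 4.* The policies $\pi^+$ and $\pi$ agree outside layer $g$, so they reach that layer with the same distribution. Applying (3) to $\pi^+$ with $U=V_t$ gives

$$
\ell_t(\pi^+)-\ell_t(\pi)=\sum_xq(x)\Big(1-\frac{G_x}H\Big)\big(Q_t(x,a_x)-V_t(x)\big),
$$

where the sum is over the states of $\mathcal X_g$ visited in the first batch.

Fix $\tau$, $g$ and a state $x\in\mathcal X_g$ with $q(x)>0$. Put $\rho_x=1-q(x)$. The episodes of the first batch are independent, so the last visit to $x$ occurs in episode $s\le\tau$ with probability $q(x)\rho_x^{\tau-s}$. Given this event, $a_x\sim\pi(\cdot\mid x)$ and $\mathbb E[G_x\mid a_x]=Q_s(x,a_x)$. Hence the conditional mean of $(1-G_x/H)(Q_t(x,a_x)-V_t(x))$ is $-C_x(s,t)/H$, where

$$
C_x(s,t)=\operatorname{Cov}_x(Q_s,Q_t).
$$

Now average over $\tau$, $g$ and the labels. The expected loss of the block, minus $L\bar\ell(\pi)$, equals

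$$
-\frac1{2H^2L}\sum_xq(x)\sum_{s<t}C_x(s,t)\sum_{\tau=s}^{t-1}q(x)\rho_x^{\tau-s}
=-\frac1{4H^2L}\sum_xq(x)\sum_{s,t}\big(1-\rho_x^{|t-s|}\big)C_x(s,t),
$$

with the convention $0^0=1$. We have

$$
\sum_{s,t}C_x(s,t)=L^2\operatorname{Var}_x(Q),\qquad|C_x(s,t)|\le\frac{H^2}4,\qquad\sum_{s,t}\rho_x^{|t-s|}\le\frac{2L}{q(x)}.
$$

State $x$ therefore contributes at most $-Lq(x)\operatorname{Var}_x(Q)/(4H^2)+1/8$. Summing over at most $HS$ states proves the lemma. ∎

*Proof of Lemma 5.* By backward induction, $\hat Q$ and $\hat V$ lie in $[0,H-h+1]$ on layer $h$. All episodes with a nonzero label run $\pi$, so their trajectories are independent given the labels.

Fix $x\in\mathcal X_h$ and an action $a$. Let $I$ be the set of episodes with label $h$ that visit $(x,a)$, and let $m=|I|$. Each episode belongs to $I$ independently with probability $r=q(x,a)/(2H)$. For $r>0$ we have $\mathbb E\frac1{m+1}=\frac{1-(1-r)^{L+1}}{(L+1)r}$, so in all cases

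$$
q(x,a)\,\mathbb E\frac1{m+1}\le\frac{2H}L. \tag{4}
$$

When $m\ge1$, put $\hat\ell=\frac1m\sum_{t\in I}\ell_t(x,a)$. We omit the argument $(x,a)$ where it is clear. Given $m$, the set $I$ is uniform among sets of that size, so

$$
\mathbb E[\hat\ell\mid m]=\bar\ell,\qquad\mathbb E[(\hat\ell-\bar\ell)^2\mid m]\le\frac1{4m}. \tag{5}
$$

Let $\mathcal G$ be the $\sigma$-field generated by the labels, the trajectories with label greater than $h$, and the first $h$ state–action pairs of the trajectories with label $h$. It determines $I$, $\hat\ell$, and the values of $\hat Q$ and $\hat V$ on later layers. Given $\mathcal G$, the next states of the episodes in $I$ are independent draws from $P(\cdot\mid x,a)$. Thus, when $m\ge1$,

$$
\mathbb E[\hat Q\mid\mathcal G]=\hat\ell+P\hat V,\qquad\operatorname{Var}(\hat Q\mid\mathcal G)\le\frac{(H-1)^2}{4m}. \tag{6}
$$

*The bias.* By (5) and (6),

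$$
\beta(x,a)=\mathbb E\big[\mathbf 1\{m=0\}(\bar\ell+P\hat V)\big].
$$

This lies between $0$ and $H\Pr(m=0)$. Since $\Pr(m=0)\le\mathbb E\frac1{m+1}$, the first two claims follow from (4).

*The squared error.* The definition of $\hat V$, Jensen's inequality and (1) give

$$
0\le\Delta(x)\le\eta\operatorname{Var}_x(\hat Q)\le\eta H^2/4, \tag{7}
$$

where (1) applies because $\eta H\le1$. Define

$$
\varepsilon_h=\sum_{x\in\mathcal X_h,\,a}q(x,a)\,\mathbb E\big(\hat Q(x,a)-Q(x,a)\big)^2,\qquad\Gamma_h=\sum_{x\in\mathcal X_h}q(x)\,\mathbb E\Delta(x),
$$

with $\varepsilon_{H+1}=\Gamma_{H+1}=0$. Let $u(x)=\sum_a\pi(a\mid x)(\hat Q(x,a)-Q(x,a))$, so that $\hat V-V=u-\Delta$. Since $Q=\bar\ell+PV$, equation (6) shows that when $m\ge1$,

$$
\begin{aligned}
\mathbb E\big[(\hat Q-Q)^2\mid\mathcal G\big]
&\le\frac{(H-1)^2}{4m}+\big(Pu+(\hat\ell-\bar\ell)-P\Delta\big)^2\\
&\le\frac{(H-1)^2}{4m}+\Big(1+\frac1H\Big)P(u^2)+2(H+1)\big((\hat\ell-\bar\ell)^2+P(\Delta^2)\big).
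\end{aligned}
$$

When $m=0$, the squared error is at most $H^2$. For $m\ge1$ we also have

$$
\frac{(H-1)^2+2(H+1)}{4m}\le\frac{2H^2}{m+1}.
$$

Taking expectations and using (5) and (7), we obtain

$$
\mathbb E(\hat Q-Q)^2\le\mathbb E\frac{2H^2}{m+1}+\Big(1+\frac1H\Big)\mathbb E\,P(u^2)+\eta H^3\,\mathbb E\,P\Delta.
$$

Multiply by $q(x,a)$ and sum over layer $h$. We bound the first term by (4). For the others we use $\sum_{x\in\mathcal X_h,a}q(x,a)P(x'\mid x,a)=q(x')$, together with Jensen's inequality for $u^2$. This gives

$$
\varepsilon_h\le\frac{4H^3SA}L+\Big(1+\frac1H\Big)\varepsilon_{h+1}+\eta H^3\Gamma_{h+1}.
$$

Unrolling the recursion, $\varepsilon_h\le e\big(4H^4SA/L+\eta H^3\Gamma\big)$ for every $h$.

*The bound on $\Gamma$.* By (7) and $\operatorname{Var}_x(\hat Q)\le2\operatorname{Var}_x(Q)+2\operatorname{Var}_x(\hat Q-Q)$,

$$
\Gamma\le2\eta W+2\eta\sum_{h=1}^H\varepsilon_h\le\frac{2W}{9H^2}+\frac{8eH^3SA}{9L}+\frac{2e}{81}\,\Gamma.
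$$

Since $2e/81<1/9$, rearranging proves the third claim. ∎

## 5 Lower Bounds

We now state our lower bounds, whose proofs are in Appendix A. The construction repeats each random loss for many rounds, as in the lower bounds for limited switching of Altschuler and Talwar (2018) and Sherman and Koren (2021). We include the argument because our learners may follow plans that vary over time.

**Theorem 4.** *Let $k\ge1$ be an integer, and suppose $T\ge32k\lceil B/k\rceil^2$. Every $B$-revising learner, even one with full information, has worst-case regret at least $\frac1{128}\min\{T,kT/B\}$ in each of the following problems:*

1. *multi-armed bandits with at least $2^k$ arms;*
2. *contextual bandits with $k$ contexts, two actions, and all $2^k$ policies;*
3. *linear bandits on $\{1\}\times\{\pm1\}^k$.*

*For MDPs with one state per layer and at least $2^k$ actions, the bound holds with an additional factor $H$.*

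The first term of Theorem 3 is also unavoidable up to factors of $H$ and $\sqrt{\ln A}$. Even with fixed losses and no batching, the regret is $\Omega(\sqrt{H^3SAT})$ when $S\ge6$, $H\gtrsim\log_AS$ and $T\gtrsim HSA$ (Domingues et al., 2021).

For multi-armed bandits we obtain a complete characterization.

**Theorem 5.** *For all $K\ge2$ and $2\le B\le T$, the minimax regret of the adversarial $K$-armed bandit is*

$$
\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac{T\ln K}B\Big\}\Big),
$$

*both for $B$-batched and for $B$-revising learners.*

Thus, when $T/K$ is large, $\Theta(\sqrt{T/K}\,\ln K)$ batches are necessary and sufficient for regret $O(\sqrt{KT})$.

## Appendix A: Proofs of the Lower Bounds

*Proof of Theorem 4.* Put $u=\lceil B/k\rceil$, $M=32u^2$ and $r=\lfloor T/(kM)\rfloor$. The assumption on $T$ gives $r\ge T/(2kM)$. Divide the first $kMr$ rounds into $k$ phases, each made of $M$ segments of length $r$. Any remaining rounds have zero loss.

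Label the arms by vectors $v\in\{\pm1\}^k$, using every vector at least once. Draw independent uniform signs $\sigma_{j,i}$. Throughout segment $i$ of phase $j$, an arm labelled $v$ has loss $(1-\sigma_{j,i}v_j)/2$.

The best arm chooses each coordinate separately. By Khintchine's inequality, $\mathbb E|\sum_{i\le M}\sigma_{j,i}|\ge\sqrt{M/2}=4u$. The expected loss of the best arm is therefore at most

$$
kMr/2-2kru.
$$

The plan in force in the first round of a segment is independent of that segment's sign. Following it for the whole segment would give expected loss $r/2$. The loss of the policies actually used differs from the loss of this plan by at most $r$, and only if the plan is replaced inside the segment. The learner's expected loss is thus at least $kMr/2-rB$.

Since $B\le ku$, the expected regret is at least

$$
r(2ku-B)\ge rku\ge\frac T{64u}\ge\frac1{128}\min\Big\{T,\frac{kT}B\Big\}.
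$$

Some fixed choice of signs attains this bound.

The same losses can be realized in the other problems. For contextual bandits, the context is the phase $j$ and policy $v$ plays action $v_j$. For linear bandits, the loss is a linear function of $(1,v)$. For MDPs, we use the same loss vector in all $H$ layers, which multiplies each of the bounds above by $H$. ∎

*Proof of Theorem 5.* The upper bound follows from Theorem 1 and $\mathcal R_T\le T$. Every $B$-batched learner is $B$-revising, so it remains to prove the lower bound for $B$-revising learners.

Every bandit algorithm has worst-case regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$ (Auer et al., 2002, Theorem 5.1). It therefore suffices to prove a bound of order $\min\{T,kT/B\}$ for $k=\lfloor\log_2K\rfloor$. Put $u=\lceil B/k\rceil$. If $T\ge32ku^2$, this is Theorem 4. Otherwise,

$$
\min\{T,kT/B\}\le\min\{T,2T/u\}\le\min\{T,12\sqrt{KT}\},
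$$

and the bound of Auer et al. again suffices. ∎

## Appendix B: Batches and Switching Costs

Suppose the learner pays $c\in(0,T]$ each time it changes its randomized policy. A $B$-batched learner pays at most $cB$. If its regret is $O(R_0+\kappa T/B)$ with $\kappa\ge\ln2$, take

$$
B=\min\big\{T,\ 2+\lfloor\sqrt{\kappa T/c}\rfloor\big\}.
$$

Its regret plus total cost is then $O(R_0+\kappa+\sqrt{c\kappa T})$. For multi-armed bandits, Theorem 1 gives

$$
O\big(\sqrt{KT}+\sqrt{cT\ln K}\big).
$$

For MDPs with unknown transitions and bandit feedback, Theorem 3 gives

$$
O\big(H^3\sqrt{SAT\ln A}+\sqrt{cH^3T\ln A}\big).
$$

These bounds are consistent with the $T^{2/3}$ lower bounds of Dekel et al. (2014) and Shi et al. (2023). In those models, a learner that does not pay for a switch is confined to one arm or one deterministic policy. Here a randomized policy can keep comparing actions for as long as it is deployed.
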